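\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\lang}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Agt}{\mathit{Agt}}
\newcommand{\out}{\mathit{out}}
\newcommand{\last}{\mathit{last}}
\newcommand{\slot}{\mathit{slot}}
\newcommand{\conflict}{\mathtt{conflict}}
\newcommand{\rimp}{\Rightarrow}
\newcommand{\nxt}{\mathsf{X}}
\newcommand{\until}{\mathbin{\mathsf{U}}}
\newcommand{\be}{\begin{enumerate}}
\newcommand{\ee}{\end{enumerate}}

\begin{document}

\title{Epistemic Model Checking for Unboundedly Many Dining Cryptographers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The paper studies epistemic model checking, under synchronous perfect recall, for protocols in which any number of identical finite-state agents run any number of rounds of Chaum's Dining Cryptographers protocol. It is proved that if the agents do not know how many they are, then model checking is decidable for a logic with quantification over agents, nested knowledge, common knowledge, and linear time operators that follow one agent at a time. For exactly three agents the same problem is undecidable. The finite commutative monoids that can replace exclusive-or in the decidability result are characterized. In the same setting, knowledge-based programs whose tests are atemporal, unary and positive in equality have computable finite-state implementations.

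When the number $n$ of agents is known, verification for all $n$ is undecidable. However, it is decidable whether the possible views and the knowledge conditions eventually depend only on the parity of $n$, and a cutoff is then computable. For programs with a fixed number of blocks of interchangeable slots, where each agent selects one slot, verification and implementation are effective for all known numbers of agents and slots. Finally, a conjecture of Al-Bataineh and van der Meyden on Chaum's two-phase protocol is proved, with a small correction for agents that do not send.
\end{abstract}

\section{Introduction}

Model checking establishes a property of one system, whereas a distributed protocol describes a family of systems, one for each number of participants. The gap is especially wide for properties stated in the logic of knowledge. What an agent knows is determined by all the runs that it cannot rule out, so adding a participant may change the truth value of a formula in either direction. With perfect recall, the semantics appropriate to security, even a single finite system is difficult. Model checking knowledge and time is undecidable once common knowledge is admitted \cite{MS99}, and a knowledge-based program need not have a finite-state implementation \cite{M96a}.

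Al-Bataineh and van der Meyden \cite{AM} met this gap in their study of protocols built from the Dining Cryptographers protocol \cite{chaum}. They showed that, for nested knowledge, each round can be replaced by a trusted party that announces the exclusive-or of the agents' bits. This allowed them to implement a knowledge-based program for Chaum's two-phase anonymous broadcast protocol with three, four and five agents. They conjectured that their implementation is correct for every number of agents, and observed that a proof by model checking would need an induction result.

In this paper we prove such results for general classes of protocols, and show where they must stop. Our main theorem concerns identical finite-state agents, running for unbounded time, in an \emph{open} system, where the agents have no prior information on their number. We show that model checking is decidable for a first-order logic of knowledge, common knowledge and linear time (Theorem~\ref{thm:main}). Knowledge, negation and quantifiers may be nested freely. The restriction is that temporal operators follow one agent at a time. The theorem holds not just for exclusive-or, but for exactly those finite commutative monoids that satisfy an identity $(p+1)g=g$ with $p\geq 1$. If the tests of a knowledge-based program are atemporal, have one free variable in each epistemic subformula, and use equality only positively, we also construct a finite-state implementation. The bound on its size does not depend on the depth of the tests (Theorem~\ref{thm:synth}).

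In a \emph{closed} system the number $n$ of agents is common knowledge. Here verification for all $n$ is undecidable with a single knowledge operator, and with common knowledge the case $n=3$ is already undecidable (Theorem~\ref{thm:undec}). Nevertheless, one can decide whether the possible views and the knowledge conditions of a specification eventually depend only on $n$ modulo $p$. If they do, one can compute a cutoff (Theorem~\ref{thm:cutoff}).

The two-phase protocol of \cite{AM} has as many slots as agents, so its agents are not described by one finite automaton. We treat such protocols separately. For a fixed number of blocks of interchangeable slots, with each agent selecting one slot, every knowledge condition has a Presburger implementation, valid for all known numbers of agents and slots (Theorem~\ref{thm:slots}). We then prove the conjecture of \cite{AM}, after a small correction for agents that request no slot (Theorem~\ref{thm:twophase}).

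Sections~\ref{sec:prot} and~\ref{sec:logic} define the protocols and the logic. Section~\ref{sec:clone} deals with common knowledge. In Section~\ref{sec:abs} we develop a finite abstraction of an unbounded set of agents, which yields the main theorem in Section~\ref{sec:main}. Closed systems are considered in Section~\ref{sec:closed}, and knowledge-based programs in Section~\ref{sec:kbp}. Sections~\ref{sec:slots} and~\ref{sec:two} turn to slot reservation. Related work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

\section{Protocols and their Semantics}\label{sec:prot}

A \emph{channel} is a finite commutative monoid $(G,+,0)$. In a round, each agent privately contributes an element of $G$, and all agents observe the sum. For $G=\mathbb{Z}_2$ this is the abstraction of a Dining Cryptographers round given in \cite{AM}, and we work at this level throughout.

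A channel is \emph{clone-blind} if there is $p\geq 1$ such that $(p+1)g=g$ for all $g\in G$. Every finite abelian group is clone-blind, with $p=2$ for $\mathbb{Z}_2$. So are disjunction of bits and union of subsets of a finite set, with $p=1$. Unless stated otherwise, we fix a clone-blind channel and such a $p$. All congruences are modulo $p$.

A \emph{protocol} is a tuple $P=(Q,Q_0,\out,\delta)$, where $Q$ is a finite set of local states, $Q_0\subseteq Q$ is a nonempty set of initial states, $\out:Q\to G$ gives an agent's contribution, and $\delta(q,g)\subseteq Q$ is the nonempty set of successors of $q$ when the round result is $g$. We assume that states record the latest result: there is a map $\last:Q\to G$ with value $0$ on $Q_0$ and value $g$ on $\delta(q,g)$. This can be arranged by using $Q\times G$ in place of $Q$. Nondeterminism represents private inputs and random choices. It can also represent different roles, disruptive agents, and agents that join late or leave.

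A \emph{run} $r$ consists of a finite nonempty set $\Agt(r)\subseteq\mathbb{N}$ and a sequence $r_i\in Q^\omega$ for each $i\in\Agt(r)$, such that $r_i(0)\in Q_0$ and
\[
r_i(t+1)\in\delta\Bigl(r_i(t),\sum_{j\in\Agt(r)}\out(r_j(t))\Bigr).
\]
A \emph{history} is defined in the same way for a finite interval of time. Every history extends to a run. A \emph{point} is a pair $(r,t)$. The \emph{view} of agent $i$ at this point is the word $r_i(0)\ldots r_i(t)$. The \emph{transcript} is the sequence of round results so far, which is obtained from any view by applying $\last$. We write $(r,t)\sim_i(r',t)$ if $i$ belongs to both runs and has the same view at both points.

The \emph{open system} $\I_*$ is the set of all runs. The \emph{closed system} $\I_n$ is the set of runs with $\Agt(r)=\{1,\ldots,n\}$. Intuitively, an agent in $\I_*$ learns about the number of participants only from the round results. Two points are \emph{connected} in a system if they are joined by a finite chain of $\sim_i$ steps within it, for any agents $i$.

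\section{A Logic of Knowledge and Time}\label{sec:logic}

Formulas are given by the grammar
\[
\phi ::= q(x)\mid x=y\mid\neg\phi\mid\phi\wedge\phi\mid\forall x\,\phi\mid\nxt\phi\mid\phi\until\phi\mid K_x\phi\mid C\phi
\]
where $q\in Q$ and $x,y$ are variables for agents. The variable $x$ is free in $K_x\phi$. A formula is evaluated at a point $(r,t)$ of a system, under an assignment $\sigma$ of elements of $\Agt(r)$ to its free variables. The atom $q(x)$ holds if $r_{\sigma(x)}(t)=q$. Quantifiers range over $\Agt(r)$, and $\nxt$ and $\until$ are the usual ``next'' and ``until''. The epistemic operators are interpreted as in \cite{FHMV}:
\be
\item $K_x\phi$ holds if $\phi$ holds under $\sigma$ at all points $(r',t)\sim_{\sigma(x)}(r,t)$;
\item $C\phi$ holds if $\phi$ holds under $\sigma$ at all points $(r',t)$ connected to $(r,t)$.
\ee
In both clauses $r'$ ranges over the runs that contain the agents assigned to the free variables of the formula. In a closed system this is no restriction. A sentence is \emph{valid} in $\I$, written $\I\models\phi$, if it holds at all points. Satisfaction is invariant under renaming the agents.

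The \emph{components} of a formula are its subformulas of the forms $q(x)$, $x=y$, $K_x\psi$ and $C\psi$ that do not lie inside another epistemic operator of that formula. The language $\lang$ consists of the formulas in which every subformula $\nxt\phi$ or $\phi\until\psi$ has at most one free variable, as does each of its components. Thus all formulas without temporal operators are in $\lang$. So is the statement that each sender eventually knows that every other agent has received a message:
\[
\forall x\,\bigl(\mathtt{sender}(x)\rimp \top\until K_x\forall y\,(y\neq x\rimp K_y\exists z\,(z\neq y\wedge\mathtt{sender}(z)))\bigr).
\]

We use a standard fact about finite sets of agents labelled with states. Let $\theta(x)$ be a first-order formula of quantifier rank less than $d$. Then:
\begin{quote}
$(*)$\quad The truth of $\theta(x)$ depends only on the state of $x$ and on the number of agents in each state, counted up to $d$. If $\theta$ has no equalities, it depends only on the state of $x$ and on the set of occupied states.
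\end{quote}

\section{Cloning and Common Knowledge}\label{sec:clone}

The two lemmas of this section do not use finiteness of memory. They hold even if contributions and transitions are arbitrary functions of the agent's view.

\begin{lemma}\label{lem:insert}
Suppose that the view $v$ occurs in some history with transcript $w$. Then adding $p$ agents with view $v$ to any history with transcript $w$ gives a history with transcript $w$.
\end{lemma}
\begin{proof}
Consider a round with result $g$, in which $v$ contributes $a$. The first history shows that $g=a+b$ for some $b$. Hence $g+pa=(p+1)a+b=g$. All results are unchanged, so all transitions remain legal. \qed
\end{proof}

In particular, we may always \emph{clone} an agent, that is, add $p$ further agents with the same sequence of states. Let $U_n$ be the set of views that occur in $\I_n$.

\begin{lemma}\label{lem:ck}
Two points of $\I_*$ are connected iff they have the same transcript. The same holds in $\I_n$ if $n>p$ and $U_n=U_{n-p}$.
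\end{lemma}
\begin{proof}
Every $\sim_i$ step preserves the transcript. Conversely, let $(r,t)$ and $(r',t)$ have the same transcript.

In $\I_*$, one step takes us from $r$ to a run in which an agent has been cloned, so we may assume that there are distinct agents $i\in\Agt(r)$ and $j\in\Agt(r')$. Take the history of $r$ up to time $t$, and rename its agents other than $i$ so as to avoid $j$. By Lemma~\ref{lem:insert}, add $p$ agents having the view of $j$ at $(r',t)$, and call one of them $j$. This gives a point that is $\sim_i$-related to $(r,t)$ and $\sim_j$-related to $(r',t)$.

In $\I_n$, take $i=1$ and $j=2$, and start instead from a history with $n-p$ agents that contains the view of $i$. The construction then gives $n$ agents. \qed
\end{proof}

\section{An Abstraction of the Set of Agents}\label{sec:abs}

In order to evaluate formulas we will add information to the local states. We first define a class of automata that is closed under such additions.

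The \emph{profile} of a finite family of elements of a finite set consists of its \emph{support}, the set of elements that occur, together with their multiplicities modulo $p$. The profile of a disjoint union of families, or of the image of a family under a map, is determined by the original profiles.

A \emph{crowd automaton} is a tuple $\A=(S,S_0,\Gamma,\F)$, where $S$ is finite, $S_0\subseteq S$, $\Gamma$ is a set of profiles over $S\times S$, and $\F$ is a set of subsets of $S$. A \emph{segment} is a finite nonempty family $(r_i)$ of words over $S$, all of the same finite or infinite length, such that at each step $t$ the family of pairs $(r_i(t),r_i(t+1))$ has its profile in $\Gamma$. An infinite segment is \emph{fair} if each of its words visits each set in $\F$ infinitely often. A \emph{run} is a fair segment whose words start in $S_0$. Cloning preserves profiles, and hence preserves segments and runs.

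Every protocol is a crowd automaton, with $\F=\emptyset$. For $kg=k'g$ whenever $k\equiv k'$ and $k,k'\geq 1$, so the round result is determined by the profile.

Now distinguish an ordered list of $\ell\geq1$ agents, which we call \emph{named}. The \emph{summary} of a segment at a given time is $(s_1,\ldots,s_\ell;\gamma)$, where the $s_j$ are the states of the named agents and $\gamma$ is the profile of the states of the others. The summary of a step is defined likewise, with pairs of states in place of states. The finite graph $H_\ell$ has all possible summaries as its nodes. Its arcs are the step summaries whose total profile lies in $\Gamma$. The source and target of an arc are obtained by projecting the pairs.

\begin{lemma}\label{lem:glue}
Suppose that a finite segment ends with the summary with which a second segment begins. After cloning unnamed agents, the two can be concatenated, matching the named agents in order. The result has at most as many agents as the two original segments together. Consequently, every finite path in $H_\ell$ is realized by a segment.
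\end{lemma}
\begin{proof}
For each state, the numbers of unnamed agents in that state on the two sides of the join are either both zero, or both positive and congruent. Clone on the smaller side until they are equal, and then match the agents. This does not change any summary. Each arc is realized by a segment of one step, and the last claim follows by induction. \qed
\end{proof}

An infinite path in $H_\ell$ need not be realized by finitely many agents. For example, each agent might be able to transmit only once. Call a summary \emph{live} if some fair segment begins with it.

\begin{lemma}\label{lem:live}
It is decidable whether a summary is live.
\end{lemma}
\begin{proof}
A \emph{loop} is a finite segment with at least one step, in which each word ends in its first state and visits each set in $\F$. We claim that a summary is live iff it has a path in $H_\ell$ to the first summary of a loop. In a fair segment, some assignment of states to the agents recurs infinitely often, and two sufficiently distant occurrences enclose a loop. Conversely, repeating a loop gives a fair segment, to which Lemma~\ref{lem:glue} attaches the path.

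To find the loops, form a crowd automaton with states $(s_0,s,\mathcal{H})\in S\times S\times 2^{\F}$. Its steps keep $s_0$ fixed, project to steps of $\A$ on the middle component, and add to $\mathcal{H}$ the sets containing the new value of $s$. By Lemma~\ref{lem:glue}, a summary begins a loop iff, in the graph of this automaton, its image under $s\mapsto(s,s,\emptyset)$ has a nonempty path to a summary in which all states have the form $(s,s,\F)$. \qed
\end{proof}

For closed systems we also need to know how many agents a path requires. Given a path in $H_\ell$, form the layered directed graph with an edge from $(s,t)$ to $(s',t+1)$ whenever $(s,s')$ is in the support of the unnamed part of step $t$. The \emph{width} of the path is the largest size of a set of edges, no two of which lie on a common directed path.

\begin{lemma}\label{lem:width}
Every realization of a nonempty path of width $k$ has at least $k$ unnamed agents, and some realization has at most $p(k+1)$.
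\end{lemma}
\begin{proof}
The unnamed agents trace directed paths that cover all edges, which gives the lower bound.

For the upper bound, take any realization, and let $f$ be the flow counting its unnamed agents on each edge. Every edge lies on a path from the first layer to the last. By Dilworth's theorem, $k$ such paths cover the edges. Let $c$ be the sum of their unit flows. Make $f$ and $c$ into circulations by adding a source, a sink and a return edge. By the integrality theorem for network flows, there is an integer circulation $f_0$ with $\lfloor f/p\rfloor\leq f_0\leq\lceil f/p\rceil$ on every edge. Put
\[
f'=f-pf_0+pc .
\]
Since $|f-pf_0|<p$ and $c\geq1$ on every edge of the layered graph, $f'$ is positive on those edges. It is congruent to $f$, and its value on the return edge is less than $p+pk$. Decompose $f'$ into unit paths, and use these as the unnamed agents. All step summaries are unchanged. \qed
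\end{proof}

Let $h:S\to\Sigma$ be a map to a finite alphabet, and let $\theta(x)$ be a first-order formula, with equality, over the states $S$. Define $V_n$ to be the set of words $h(r_i(0))\ldots h(r_i(t))$ such that $r$ is a run of $\A$ with $n$ agents, and $\theta$ holds of $i$ at time $t$.

We use the following theorem of Colcombet \cite[Theorem 2.1]{Col}. Extend monadic second-order logic on finite words by atoms $|X|\leq N$, which must occur positively, where $N$ is a single numerical parameter. Then it is decidable whether there is a value of $N$ that makes a given sentence true of all words in a given regular language.

\begin{proposition}\label{prop:reg}
The following hold, effectively in $\A$, $h$ and $\theta$.
\be
\item Each $V_n$ is regular, and so is $\bigcup_n V_n$.
\item There is $n_1$ such that $V_n\subseteq V_{n+p}$ for all $n\geq n_1$. For each residue $c$, the language $V^c=\bigcup\{V_n\mid n\geq n_1,\ n\equiv c\}$ is regular.
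\item It is decidable whether $V_n=V^c$ for some $n\geq n_1$ with $n\equiv c$. If so, such an $n$ can be computed.
\ee
\end{proposition}
\begin{proof}
Regard $H_\ell$ as a nondeterministic automaton. A path reads the $h$-images of the states of the first named agent, and the initial nodes are those with all states in $S_0$. To accept $V_n$, use the nodes of $H_n$ with no unnamed agents, and take as final the live nodes where $\theta$ holds of the first agent.

Let $d$ exceed the quantifier rank of $\theta$. Call a summary \emph{good} if
\begin{itemize}
\item it is live,
\item each state of an unnamed agent is held by at least $d$ named agents, and
\item $\theta$ holds of the first agent in the structure formed by the named agents alone.
\end{itemize}
By $(*)$, $\theta$ holds of the first agent whenever the summary is good. Conversely, suppose that $\theta$ holds of $i$ at time $t$ of a run. In each state, name $d$ of the agents that hold it at time $t$, or all of them if there are fewer, taking $i$ first. This gives a good summary with $\ell\leq d|S|$.

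Consider the union of the automata $H_\ell$ for $\ell\leq d|S|$, with the good nodes final. We have shown that it accepts every word of $\bigcup_nV_n$. It accepts no others, because by Lemma~\ref{lem:glue} an accepting path can be realized and joined to a fair segment. This proves (1).

Put $n_1=d|S|+1$. If $n\geq n_1$, the naming above leaves some agent unnamed. Cloning that agent shows that $V_n\subseteq V_{n+p}$. A summary determines the number of agents modulo $p$. Restrict the automaton to the nodes of residue $c$ that have unnamed agents. It then accepts $V^c$, since a realization of such a path can be cloned to any larger size of that residue. This proves (2).

For $v\in V^c$, let $k(v)$ be the least width of an accepting path for $v$ in the restricted automaton. If $V_n=V^c$, then $k$ is bounded by $n$. Conversely, suppose that $k$ is bounded. Fix one fair segment for each of the finitely many good summaries. Lemmas~\ref{lem:width} and~\ref{lem:glue} then realize every $v\in V^c$ in a run of bounded size and residue $c$. (The finitely many words of length one do not affect boundedness.) Cloning gives $V_n=V^c$ for all large $n\equiv c$.

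It remains to decide whether $k$ is bounded. Code a set of edges of the layered graph by sets $X_{s,s'}$ of positions, one for each pair of states. Consider the sentence
\begin{quote}
there is an accepting path such that, for every set of its edges no two of which lie on a common directed path, $|X_{s,s'}|\leq N$ for all $s,s'$.
\end{quote}
Accepting paths, and reachability in their layered graphs, are definable in monadic second-order logic. The cardinality atoms occur positively. The least $N$ for which $v$ satisfies the sentence lies between $k(v)/|S|^2$ and $k(v)$. So Colcombet's theorem applies. If $k$ is bounded, we find $n$ by comparing the regular languages $V_n$ with $V^c$ in turn. \qed
\end{proof}

\section{Proof of Decidability}\label{sec:main}

We eliminate the operators of a formula from the inside out. For this purpose we allow additional atoms $R(x)$, where $R\subseteq Q^+$ is regular, stating that the view of $x$ belongs to $R$.

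\begin{lemma}\label{lem:time}
Let $\phi\in\lang$ have no epistemic operators, but possibly regular atoms. One can construct a crowd automaton $\A$, a map $\pi:S\to Q$ and a first-order formula $\theta$ over $S$, such that $\pi$ induces a bijection from the runs of $\A$ to the runs of $P$, and $\theta$ and $\phi$ agree at corresponding points, under all assignments.
\end{lemma}
\begin{proof}
Start with $P$, and let each agent run a deterministic automaton for each regular atom. These atoms become predicates on states.

Take an innermost temporal subformula $\psi$, of the form $\nxt\alpha$ or $\alpha\until\beta$. By the definition of $\lang$, it has at most one free variable $x$, and no equalities apart from trivial ones $y=y$. By $(*)$, the value of $\alpha$ is a function $\alpha[s,Y]$ of the state $s$ of $x$ and the set $Y$ of occupied states, and similarly for $\beta$. The sets $Y$ and $Y'$ occupied before and after a step can be read from its profile.

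For $\nxt\alpha$, add a bit $u$ to the states, and require of each move $(s,u)\to(s',u')$ that $u=\alpha[s',Y']$. For $\alpha\until\beta$, add bits $b,u$, and require of each move $(s,b,u)\to(s',b',u')$ that
\[
b=\beta[s,Y]\qquad\mbox{and}\qquad u=b\vee(\alpha[s,Y]\wedge u').
\]
In this case also add to $\F$ the set of states with $u=0$ or $b=1$. In both cases, retain the old conditions on the projected run. All these requirements on steps are conditions on profiles.

Each old run has exactly one labelling that meets the requirements, namely that in which $u$ is the truth value of $\psi$ for the agent concerned. Replace $\psi$ by $u(x)$, or by $\forall x\,u(x)$ if $\psi$ is a sentence. The formula remains in $\lang$, and we repeat. \qed
\end{proof}

Let $\chi$ be a formula $K_x\psi$ or $C\psi$. An \emph{equality type} $\varepsilon$ for $\chi$ is a conjunction that specifies which of its free variables are equal. For a system $\I$, consider the points and assignments of type $\varepsilon$ at which $\chi$ is false. Let $W_{\I}(\chi,\varepsilon)$ be the set of views of $x$ at these, if $\chi=K_x\psi$, and the set of their transcripts, if $\chi=C\psi$. We get the same set if we consider instead the points and assignments at which $\psi$ is false.

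\begin{theorem}\label{thm:main}
Let $G$ be any channel. The problem whether $\I_*\models\phi$, given a protocol over $G$ and a sentence $\phi\in\lang$, is decidable iff $G$ is clone-blind. In that case, for each formula $K_x\psi\in\lang$ with only $x$ free, one can construct a finite automaton that determines its truth value in $\I_*$ from the view of $x$.
\end{theorem}
\begin{proof}
Let $G$ be clone-blind. We show by induction that each epistemic subformula $\chi$ is effectively equivalent in $\I_*$ to a first-order formula over regular atoms. This formula has no new free variables, and has no equalities if $\chi$ has at most one free variable. Substituting it for $\chi$ therefore preserves membership in $\lang$.

Let $\chi=K_x\psi$, with further free variables $\bar y$. By induction, $\psi$ is equivalent to a formula $\psi'$ without epistemic operators. The set $W_\varepsilon=W_{\I_*}(\chi,\varepsilon)$ consists of the views of agents that satisfy $\exists\bar y\,(\varepsilon\wedge\neg\psi')$. It is effectively regular, by Lemma~\ref{lem:time} and Proposition~\ref{prop:reg}(1) with $h=\pi$. Any two assignments of the same equality type differ by a renaming of agents. So $\chi$ is false under an assignment of type $\varepsilon$ exactly when the view of $x$ is in $W_\varepsilon$. That is, $\chi$ is equivalent to
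\[
\bigwedge_\varepsilon\,(\varepsilon\rimp\neg W_\varepsilon(x)).
\]
If $\bar y$ is empty, this is just $\neg W_\varepsilon(x)$ for the single trivial type.

Let $\chi=C\psi$, with free variables $\bar y$. Use the same construction, with a dummy variable $x$ and $h=\last\circ\pi$, to obtain the regular set $W_\varepsilon$ of transcripts. Let $R_\varepsilon$ be the regular set of words over $Q$ whose transcript is in $W_\varepsilon$. By Lemma~\ref{lem:ck} and renaming, $\chi$ is equivalent to $\bigwedge_\varepsilon(\varepsilon\rimp\forall x\,\neg R_\varepsilon(x))$.

After all epistemic operators have been eliminated from $\phi$, apply Lemma~\ref{lem:time} and Proposition~\ref{prop:reg}(1) to $\neg\phi$. The sentence is valid iff the resulting regular language is empty.

Now suppose that $G$ is not clone-blind. Then some $a\in G$ has $ka\neq a$ for all $k\geq2$, since otherwise a common multiple of the individual periods would serve as $p$. Also $ka\neq0$ for $k\geq1$, since otherwise $(k+1)a=a$. So if each agent contributes $0$ or $a$, the result shows whether the number of senders is zero, one, or greater.

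This lets us simulate a two-counter machine. Every agent holds the control state, and belongs either to one of the counters or to a reserve, where all agents start. For an increment or decrement, the agents in the appropriate group choose nondeterministically whether to send. If exactly one does, it changes group. Otherwise all agents enter a failure state. For a zero test, all agents of the counter send. The halting state is reached in some run iff the machine halts. Hence validity of $\forall x\,\neg\mathtt{halt}(x)$ is undecidable. \qed
\end{proof}

\section{Systems of Known Size}\label{sec:closed}

An agent that knows $n$ can reject an explanation of the transcript on the ground that it needs too many agents. This is enough to make verification undecidable.

\begin{theorem}\label{thm:undec}
For protocols over $\mathbb{Z}_2$ and sentences $\phi$ without temporal operators, the following problems are undecidable:
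\be
\item whether $\I_n\models\phi$ for all $n$, where $\phi$ has one occurrence of $K$ and none of $C$;
\item whether $\I_3\models\phi$, where $\phi$ has one occurrence of $C$ and none of $K$.
\ee
\end{theorem}
\begin{proof}
(1) For a finite automaton $A$ with integer weights on transitions, let $A(u)$ be the least weight of an accepting run on $u$, or $\infty$ if there is none. It is undecidable whether $A(u)\leq0$ for all $u$ \cite{Krob,ABK}. Adding a constant to all weights, we see that it is undecidable whether $A(u)\leq B(u)$ for all $u$, where $A$ and $B$ have nonnegative weights and $B(u)$ is a fixed multiple of $|u|$. We may assume that both automata are complete. Let $D$ be the largest weight.

Time is divided into frames, each having one round for every letter, followed by $D$ payment rounds. An agent starts as an $A$-leader, a $B$-leader or a payer. A leader follows a run of its automaton, taking one transition per frame. It sends $1$ in the round for the letter of that transition, and in the first $e$ payment rounds, where $e$ is the weight. A payer sends $1$ at most once in the whole run, in a payment round of its choice. All other contributions are $0$. Agents record whether all payment rounds have had result $0$.

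Let $\mathtt{ok}_A$ state that we are at a frame boundary, that all payment results have been $0$, and that there is exactly one leader, an $A$-leader in an accepting state. Define $\mathtt{ok}_B$ likewise. Let $\mathtt{idle}(x)$ state that $x$ is a payer that has not sent $1$. At points satisfying $\mathtt{ok}_A$ or $\mathtt{ok}_B$, the view of an idle payer determines, and is determined by, the word $u$ read by the leader.

Each payment of the leader must be cancelled by at least one payer, and one suffices. So $\I_n$ has a point with word $u$, an idle payer and $\mathtt{ok}_A$ iff $A(u)\leq n-2$, and similarly for $B$. Hence
\[
\forall x\,(\mathtt{idle}(x)\wedge\mathtt{ok}_B\rimp\neg K_x\neg\mathtt{ok}_A)
\]
is valid in every $\I_n$ iff $A(u)\leq B(u)$ for all $u$.

(2) Fix a deterministic Turing machine, and code its configurations on finite tapes by binary words, with a fixed number of bits per cell. There are three roles, $L$, $R$ and $E$. Each sends $1$ in a different one of the first three rounds, so with three agents the results $111$ show that every role occurs once.

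Later rounds come in triples. Role $L$ sends an arbitrary bit in the first round of each triple, and $R$ does so in the second. Role $E$ sends arbitrary bits in both, forming words $u$ and $v$ respectively. It may send $1$ in the third round, ending the protocol, when $u$ and $v$ are configurations and $v$ is either $u$ or its successor. A finite automaton can check this. It also records whether $u$ is initial and whether $v$ is halting.

Consider the points with results $111(000)^{k-1}001$. At these, $L$ has sent $u$ and $R$ has sent $v$. Every $\sim_i$ step preserves $u$ or $v$. Conversely, two such points with the same allocation of roles are related if they share $u$ or $v$. So connectedness corresponds to undirected connectedness in the graph of configurations of length $k$. By determinism, a configuration is connected to a halting one iff it leads to it. Let $\mathtt{start}$ state that the results have the above form and $u$ is initial. Then $\mathtt{start}\rimp C\,\forall x\,\neg\mathtt{halt}(x)$ is valid in $\I_3$ iff the machine does not halt. \qed
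\end{proof}

Thus no general procedure computes cutoffs. We can, however, recognize the cases in which the knowledge conditions themselves stop depending on $n$. Say that a protocol and a sentence $\phi\in\lang$ are \emph{stable at residue $c$} if, as $n\equiv c$ increases, the set $U_n$ of views is eventually constant, and so is $W_{\I_n}(\chi,\varepsilon)$ for every epistemic subformula $\chi$ of $\phi$ and equality type $\varepsilon$. The definition does not assume that the limits are regular, or even computable.

\begin{theorem}\label{thm:cutoff}
Over a clone-blind channel, it is decidable whether a protocol and a sentence $\phi\in\lang$ are stable at $c$. If they are, one can compute $n_0\equiv c$ such that, for all $n\geq n_0$ with $n\equiv c$,
\[
\I_n\models\phi\quad\mbox{iff}\quad\I_{n_0}\models\phi,
\]
and one can decide whether these hold. One can also compute, for each epistemic subformula, a single first-order formula over regular atoms that is equivalent to it in all these systems.
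\end{theorem}
\begin{proof}
All values of $n$ in this proof are congruent to $c$. First apply Proposition~\ref{prop:reg}(3) to the protocol, with $\theta$ true, to test whether $U_n$ is eventually constant. If it is not, stability fails. If it is, we obtain a bound beyond which Lemma~\ref{lem:ck} applies to $\I_n$.

Now follow the induction in Theorem~\ref{thm:main}. Suppose that the epistemic formulas strictly inside $\chi$ have been replaced by formulas equivalent to them in all $\I_n$ beyond a computed bound. The automaton of Lemma~\ref{lem:time} does not depend on $n$. So beyond that bound, $W_{\I_n}(\chi,\varepsilon)$ is the language $V_n$ of one instance of Proposition~\ref{prop:reg}. Parts (2) and (3) decide whether it is eventually constant. If not, stability fails. Otherwise they give its regular limit and a new bound. The replacement for $\chi$ used in Theorem~\ref{thm:main} is then correct beyond this bound, with renamings now being permutations of $\{1,\ldots,n\}$.

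If every test succeeds, we have stability. Apply Lemma~\ref{lem:time} and Proposition~\ref{prop:reg}(2) to the translation of $\neg\phi$. If $V^c$ is empty, then $\phi$ is valid for all $n$ beyond the bounds. Otherwise, search beyond the bounds and $n_1$ for an $n_0$ with $V_{n_0}\neq\emptyset$. By monotonicity, $\phi$ fails for all $n\geq n_0$. \qed
\end{proof}

If $\phi$ does not contain $C$, each smaller system can be checked by the algorithm of \cite{MS99}. For such $\phi$, stability at every residue therefore makes validity for all $n$ decidable.

\section{Finite-state Implementations of Knowledge-based Programs}\label{sec:kbp}

A \emph{knowledge-based program} is like a protocol, except that $\out$ and $\delta$ take a further argument in $\{0,1\}^k$. This argument is intended to give the truth values of \emph{tests} $\chi_1,\ldots,\chi_k$. Each test has the form $K_x\psi$ or $C\psi$, with no temporal operators and no free variable other than $x$.

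A \emph{rule} $\beta:Q^+\to\{0,1\}^k$ supplies the argument as a function of the view, and so generates open and closed systems. It \emph{implements} the program in one of these systems if, at all its points, $\beta$ gives the truth values of the tests for every agent. Truth at time $t$ depends only on histories up to time $t$. By induction on time, an implementation therefore exists, and is unique on the views that occur \cite{FHMV}.

Theorem~\ref{thm:main} decides whether a given finite-state rule is an implementation in $\I_*$. It does not produce one, because the behaviour about which the agents reason depends on the outcome of that reasoning. We can break this circle for the following class. A test is \emph{equality-positive} if each of its epistemic subformulas has at most one free variable, and each equality lies under an even number of negations within the nearest epistemic operator. Epistemic operators themselves may occur with either sign. For a fixed number of slots, the class includes the weak reception and weak delivery conditions of \cite{AM}, and their conservative test $K_x\neg\conflict(s)$.

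\begin{theorem}\label{thm:synth}
Consider a knowledge-based program over a clone-blind channel, with equality-positive tests.
\be
\item One can construct an implementation in $\I_*$ that is computed by an automaton with at most $|Q|\cdot2^{(p+1)^{|Q|}}$ states.
\item One can construct a constant $\kappa$, and for each residue $c$ a rule $\beta_c$ with the same bound on states, such that for $n\equiv c$ the rule $\beta_c$ agrees with the implementation in $\I_n$ at all times $t$ with $\kappa(t+1)\leq n$.
\item If any one rule is an implementation in $\I_n$ for infinitely many $n\equiv c$, then $\beta_c$ is an implementation for all of those $n$.
\ee
\end{theorem}
\begin{proof}
Let $d$ exceed the quantifier rank of every test. For a set $B$ of nonempty profiles over $Q$ and a state $q$, we define values $\chi[B,q]$ by induction on epistemic subformulas. For $\gamma\in B$, let $M_\gamma$ be the structure with $d$ agents in each state of the support of $\gamma$. Inner epistemic subformulas are interpreted in $M_\gamma$ by the values already defined. Then
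\begin{itemize}
\item $(K_x\psi)[B,q]$ is true iff $\psi$ holds of the agents in state $q$ in $M_\gamma$, for every $\gamma\in B$ whose support contains $q$;
\item $(C\psi)[B,q]$ is true iff $\psi$ holds of all agents in $M_\gamma$, for every $\gamma\in B$.
\end{itemize}

Next define a set $B_w$ for each transcript $w$. Initially it contains all nonempty profiles with support in $Q_0$. The set $B_{wg}$ consists of the targets of those step profiles that have their source in $B_w$, and are legal with result $g$ when agents in state $q$ use the test values $\chi_j[B_w,q]$. For a view $v$ with transcript $w$ and last state $q$, put $\beta(v)=(\chi_j[B_w,q])_{j\leq k}$. This rule needs to remember only $B_w$ and $q$, which gives the bound on states.

By induction on $t$, using the joining argument of Lemma~\ref{lem:glue}, $B_w$ is exactly the set of final profiles of histories of $\beta$ with transcript $w$. Moreover, after $t$ rounds each of them is attained with at most $p|Q|^2(t+1)$ agents, since a single step needs at most $p|Q|^2$.

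We prove by induction on $\chi$ that its truth value, for an agent with view $v$, is $\chi[B_w,q]$. Suppose that $K_x\psi$ is false. Then $\psi$ is false of an agent with view $v$ in some history. Its final profile $\gamma$ is in $B_w$ and has $q$ in its support. Enlarge the final configuration so that every occupied state has at least $d$ agents. The enlarged structure maps onto the original one by a surjection that preserves states. Formulas with only positive equalities are preserved by such maps, and the inner epistemic formulas are predicates on states by induction. So $\psi$ is false at state $q$ in the enlarged structure, and by $(*)$ also in $M_\gamma$.

Conversely, suppose that $\gamma$ witnesses that $(K_x\psi)[B_w,q]$ is false. Take a history with transcript $w$ and final profile $\gamma$. By Lemma~\ref{lem:insert}, add $p$ agents with view $v$. The final support is unchanged, since it contains $q$. Clone until every occupied state has at least $d$ agents. By $(*)$, $\psi$ is false of an agent with view $v$, so $K_x\psi$ is false. The argument for $C\psi$ is the same, except that Lemma~\ref{lem:ck} makes the insertion of $v$ unnecessary. This proves (1).

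For (2), define $\beta_c$ in the same way, starting from the initial profiles of residue $c$. Put $\kappa=p|Q|^2+pd|Q|+2p$, and let $n\equiv c$ with $n\geq\kappa(t+1)$. The history constructed in the previous paragraph has at most $n$ agents, and can be cloned to have exactly $n$. Also, any two views occurring with transcript $w$ can both be inserted into a history of size at most $p|Q|^2(t+1)$, which is then cloned to size $n$. So points with transcript $w$ are connected in $\I_n$. The induction thus shows that $\beta_c$ gives the correct test values in its own system $\I_n$ up to time $t$. By uniqueness it agrees with the implementation up to that time.

For (3), let $\beta$ be such a rule, and let $v$ occur in one of the systems $\I_n$ in question. By cloning, $v$ occurs under $\beta$ for every larger size of residue $c$. Applying (2) to a sufficiently large size at which $\beta$ is an implementation, we get $\beta(v)=\beta_c(v)$. Hence the two rules generate the same system $\I_n$, and agree on it. \qed
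\end{proof}

\begin{example}
The condition on equalities cannot be dropped from (1). Take the three-role protocol of Theorem~\ref{thm:undec}(2), but let $E$ accept the pairs $(1^a0^{k-a},1^b0^{k-b})$ with $b\in\{a,a+1\}$, and record whether $a=b$. Let $\mathtt{small}$ state that there are at most three agents. After $E$ signals the end, $L$ and $R$ take turns, each sending $1$ iff
\[
K_x(\mathtt{small}\rimp a=b)\vee K_x(\mathtt{small}\rimp a\neq b).
\]
Consider three-agent runs whose results begin $111(000)^{k-1}001$. The $2k+1$ pairs $(a,b)$ form a path, in which neighbours are confused alternately by $L$ and by $R$, as in the consecutive numbers puzzle. A silent round eliminates at most one pair from each end of the remaining path, and two consecutive silent rounds eliminate at least one pair. For the middle pair, a $1$ is therefore sent eventually, but only after at least $k$ silent rounds. Under a finite-state rule, the three agents in this phase would form a finite deterministic system independent of $k$, which cannot have unbounded finite delays.
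\end{example}

\section{Protocols with Slot Reservation}\label{sec:slots}

We now let the length of a block of rounds be a second parameter. There are $n$ agents and $m$ slots, and both numbers are common knowledge. The channel may be any finite commutative monoid. Initially each agent has an arbitrary state in a finite set $Q$ and an arbitrary slot. It observes these two values, which do not change, and all round results.

A \emph{slot program} is a fixed finite sequence of blocks, each having one round per slot. After $t$ blocks, the \emph{colour} of a slot is the sequence in $G^t$ of its results. Formulas are built from state predicates, colour predicates, the function $\slot(x)$ and equality, using Boolean operators, quantifiers over agents and slots, $K_x$ and $C$. There is no restriction on free variables or on equalities, but there is no order on the slots. In each block, the contribution of agent $x$ to slot $z$ is a given function of the values of finitely many tests $K_x\psi(x,z)$, evaluated at the start of the block.

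The \emph{census} of a point consists of $n$ and the number of slots of each colour. For a formula $K_x\psi$, the \emph{local type} of an assignment consists of the state of $x$, the equalities among the free agent variables, and the colours of and equalities among $\slot(x)$ and the free slot variables. There are finitely many local types.

\begin{theorem}\label{thm:slots}
Fix a slot program and a number $t$ of completed blocks.
\be
\item For each formula $K_x\psi$ and local type, one can construct a Presburger condition on the census that is equivalent to $K_x\psi$ under assignments of that type, for all $n$ and $m$. In particular, one can construct a single implementation for all $n$ and $m$.
\item For each sentence, the set of pairs $(n,m)$ for which it is valid after $t$ blocks is effectively definable in Presburger arithmetic.
\ee
\end{theorem}
\begin{proof}
We use induction on $t$. By (1) for the earlier blocks, all contributions so far are determined by local types and Presburger conditions on earlier censuses. An earlier census is a linear function of the present one. It follows also that permuting agents or slots takes points to points.

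We first eliminate $C$. Fix $n$, $m$ and a transcript. Form a graph on the triples (agent, state, slot), in which two triples are adjacent if they occur together at a point with this transcript. Permutations of the agents and colour-preserving permutations of the slots are automorphisms. They have at most $D=4|Q|^2|G|^{2t}$ orbits on ordered pairs of vertices. Pairs at different distances lie in different orbits, so every finite distance is less than $D$. If two points are connected, then a triple of the first is joined in this graph to a triple of the second. A path with $k$ edges gives a chain of $k+1$ indistinguishability steps between the points. Thus $C\psi$ is equivalent, for all $n$ and $m$, to $D$ applications of $\forall y\,K_y$ to $\psi$, with $y$ fresh.

Now argue by induction on the nesting of $K$. Code a point and an assignment as a word: for each slot, write its colour and then the states of the agents that have this slot, marking the values of the free variables. Fix truth values for the finitely many Presburger conditions used in the earlier contributions and in the inner knowledge formulas of $\psi$. Then $\psi$ becomes a first-order property of the word, and so is regular.

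The condition that the colours are the correct results is also regular. For a marked slot $z$ and a given block, a finite automaton can guess the colour of $z$, sum the contributions to $z$, and compare. Universal quantification over the mark preserves regularity. By induction on the blocks, a word whose census gives the chosen truth values passes this check iff it codes a point.

By Parikh's theorem \cite{Parikh}, the vectors of letter counts of a regular language form an effectively Presburger set. Intersect with the chosen truth values, and take the union over all choices. For each local type $\tau$, this gives a Presburger definition of the set $Z_\tau$ of censuses of points at which $\psi$ is false under some assignment of type $\tau$.

Points indistinguishable to $x$ have the same census and local type. Conversely, suppose that two points with assignments have the same census and local type. Permuting agents and slots in the second gives it the same transcript and assignment as the first, and the same state and slot for $x$. This preserves the value of $\psi$. So $K_x\psi$ holds iff the census is not in $Z_\tau$, proving (1).

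For (2), the same construction defines the censuses at which the sentence can be false. Project to $(n,m)$ and take the complement. \qed
\end{proof}

In particular, for $m=n$ the set of sizes at which a specification holds is ultimately periodic, with computable threshold and period. Checking a computable finite list of instances therefore settles all of them.

\section{The Two-phase Protocol for All Numbers of Agents}\label{sec:two}

In the two-phase protocol of \cite{AM}, agent $i$ has a message bit $b_i$ and a request $s_i\in\{0,\ldots,m\}$, where $0$ means no request. In the reservation phase it sends $1$ in slot $s_i$. In the transmission phase it sends $b_i$ in that slot, unless it then knows $\conflict(s_i)$. Here $\conflict(s)$ states that two distinct agents request $s$. An agent is a \emph{sender of $b$} if it makes a request and has message $b$. Agent $i$ \emph{strongly receives} $b$ if it knows that some other agent is a sender of $b$, and \emph{weakly receives} $b$ if it knows that some agent is. A sender has strong or weak \emph{delivery} if it knows that all other agents receive its message in the corresponding sense.

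Call a slot \emph{odd} or \emph{even} according to its reservation result. Let $X_b$ be the set of odd slots with transmission result $b$, and let $\lambda$ be $n$ minus the number of odd slots. Agent $i$ is \emph{matched} if $s_i\in X_{b_i}$. Put $e_i=0$ if $i$ is matched, $e_i=1$ if $s_i=0$, and $e_i=2$ otherwise.

\begin{theorem}\label{thm:twophase}
For all $n$ and $m$, between the reservation phase and transmission round $s$, the formula $K_i\conflict(s)$ holds iff $s_i=s$ and $s$ is even. At the end of the protocol:
\be
\item $K_i\neg\conflict(s)$ holds iff $\lambda\leq e_i+1$ and either $s_i\neq s$ or $e_i\neq2$.
\item Agent $i$ strongly receives $b$ iff $X_b\setminus\{s_i\}\neq\emptyset$, or it requests an odd slot and is not matched. It weakly receives $b$ iff $X_b\neq\emptyset$ or it is a sender of $b$.
\item A sender of $b$ has strong delivery iff $\lambda\leq1$ or $|X_b|\geq2$. It has weak delivery iff $X_b\neq\emptyset$.
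\item An agent that knows the message of another agent knows that all other agents have that message.
\ee
\end{theorem}
\begin{proof}
We prove the first claim by induction on time. If $s_i=s$ and $s$ is even, there must be a second requester. Otherwise, withdraw all requests for $s$, except that if $s$ is odd we keep one, that of $i$ if possible. By induction this changes no result seen so far, and it removes any conflict on $s$. So the agents that transmit are exactly those requesting odd slots.

The final transcript thus imposes exactly the following constraints. A slot in $X_b$ has an odd number of requesters with message $b$, and an even number with message $1-b$. An even slot has an even number of requesters.

Hence every situation consistent with the view of $i$ contains the following agents: $i$ itself; a matched agent for each odd slot, taken to be $i$ where possible; and, if $e_i=2$, a partner of $i$ that requests $s_i$. The partner has message $b_i$ if $s_i$ is odd, and may have either message if $s_i$ is even. These are $n-\lambda+e_i$ agents, so $e_i\leq\lambda$. Letting the remaining $\lambda-e_i$ agents request nothing gives a consistent situation, which we call \emph{minimal}.

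(1) If $s_i=s$ and $e_i=2$, there is a conflict on $s$. Otherwise the listed agents have no conflict on $s$, and by parity a conflict needs two further requesters. Two with equal messages can be added iff $\lambda-e_i\geq2$.

(2) Under the stated conditions, the listed agents include the required sender. In particular, if $i$ is unmatched in an odd slot, then its partner and the matched agent have different messages. If the conditions fail, there is no such sender in a minimal situation, provided a partner in an even slot is given message $1-b$.

(3) Let $i$ be a sender of $b$. If $|X_b|\geq2$, then by (2) all agents strongly receive $b$. If $\lambda\leq1$, then $i$ is matched and is the only requester of $s_i$, so all other agents do. If $X_b\neq\emptyset$, all agents weakly receive $b$. These conditions are determined by the view of $i$, so they give delivery.

If $X_b=\emptyset$, then $e_i=2$. In a minimal situation, let $j$ be the matched agent of $s_i$ if that slot is odd, and otherwise the partner of $i$, with message $1-b$. By (2), $j$ receives $b$ in neither sense. Finally, suppose that $X_b=\{s\}$ and $\lambda\geq2$. Some consistent situation has a matched agent $j\neq i$ in slot $s$: take a minimal one, and add two copies of $i$ if $i$ is itself matched there. By (2), $j$ does not strongly receive $b$.

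(4) The situations consistent with the view of $i$ are closed under permutations of the other agents. \qed
\end{proof}

For $m=n$, the number $\lambda$ is the count $C_0$ of zero reservation results used in \cite{AM}. The conditions above are then the ones found there for $n=3,4,5$, and (4) is their anonymity specification. This proves their conjecture, with one correction. Their delivery specification is vacuously true of an agent that makes no request, so their two assignments to \texttt{dlvrd} need the additional disjunct $s_i=0$.

The first claim of the theorem also shows that the conflict tests may be evaluated at the start of the transmission phase. The protocol is therefore a slot program, in which an agent with no request ignores its slot. Theorem~\ref{thm:slots} applies to any further knowledge condition that one may wish to add at the end of either phase.

\section{Related Work}\label{sec:related}

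The abstract Dining Cryptographers round, the two-phase program and the conjecture proved above come from \cite{AM}. Later work has automated the synthesis of implementations \cite{HM13}, and has improved the efficiency of model checking on examples that include the two-phase protocol \cite{M16}. These methods deal with one size at a time.

Kouvaros and Lomuscio \cite{KLa,KLb} give cutoffs for temporal-epistemic specifications of parameterized interleaved systems. Belardinelli, Grossi and Lomuscio \cite{BGL} give conditions for finite abstractions of systems that agents may join and leave. Knowledge in those works is based on current states, whereas our agents recall unboundedly long histories. Stan and Lin \cite{SL} use regular model checking for a parameterized logic of public announcements. Their problem is decidable for a fixed number of announcements, and undecidable when announcements are iterated. Their words list the agents, somewhat as in Section~\ref{sec:slots}, whereas the words in our main theorem run through time. Hong et al.\ \cite{HLMR} verify anonymity of the basic Dining Cryptographers protocol for all sizes, using probabilistic bisimulation.

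Several of our techniques have precedents. Elimination of knowledge operators by automata, for a fixed set of agents, goes back to van der Meyden and Shilov \cite{MS99}. Van der Meyden \cite{M96b} obtains finite-state implementations in broadcast environments from a shared record of the possible states. Theorem~\ref{thm:synth} also uses a shared record, but here a public sum can carry private communication, as in Theorem~\ref{thm:undec}(2), and it is Lemma~\ref{lem:insert} that makes the record sufficient. Copying a process is a standard device in parameterized verification \cite{EK}. Our restriction on temporal operators, and the labelling in Lemma~\ref{lem:time}, follow the treatment of monodic temporal logic by Hodkinson, Wolter and Zakharyaschev \cite{HWZ}. Horn and Sangnier \cite{HS} study the existence of a cutoff as a decision problem for rendez-vous networks. The combination of network flows with cost functions comes from the work of Colcombet, Fijalkow and Ohlmann \cite{CFO} on population control. They ask how many agents can pass through a sequence of capacities. We ask how few suffice to produce a view, subject to congruence conditions.

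\section{Conclusion}\label{sec:concl}

For identical finite-state agents running Dining Cryptographers rounds, we have shown that the logic $\lang$ can be model checked for all numbers of agents at once, provided that the agents do not know that number. When they do know it, the general problem is undecidable, but cutoffs can be computed for stable specifications and for slot programs.

Several questions remain. The procedure of Theorem~\ref{thm:main} is non-elementary in the nesting of knowledge, and we have not determined the exact complexity of the problem. We do not know whether the existence of a finite-state implementation is decidable for arbitrary tests. Our results also do not cover probabilistic knowledge, the distributed knowledge of colluding agents, or protocols in which both the number of slots and the number of blocks are unbounded.

\begin{thebibliography}{99}

\bibitem{AM}
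O.~I. Al-Bataineh and R.~van der Meyden.
Abstraction for epistemic model checking of Dining Cryptographers-based protocols.
arXiv:1010.2287, 2010.

\bibitem{ABK}
S.~Almagor, U.~Boker, and O.~Kupferman.
What's decidable about weighted automata?
In \emph{ATVA}, LNCS 6996, pages 482--491, 2011.

\bibitem{BGL}
F.~Belardinelli, D.~Grossi, and A.~Lomuscio.
Finite abstractions for the verification of epistemic properties in open multi-agent systems.
In \emph{IJCAI}, 2015.

\bibitem{chaum}
D.~Chaum.
The dining cryptographers problem: unconditional sender and recipient untraceability.
\emph{Journal of Cryptology}, 1(1):65--75, 1988.

\bibitem{Col}
T.~Colcombet.
Regular cost functions, part I: logic and algebra over words.
\emph{Logical Methods in Computer Science}, 9(3), 2013.

\bibitem{CFO}
T.~Colcombet, N.~Fijalkow, and P.~Ohlmann.
Controlling a random population.
In \emph{FoSSaCS}, 2020. arXiv:1911.01195.

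\bibitem{EK}
E.~A. Emerson and V.~Kahlon.
Reducing model checking of the many to the few.
In \emph{CADE}, 2000.

\bibitem{FHMV}
R.~Fagin, J.~Y. Halpern, Y.~Moses, and M.~Y. Vardi.
\emph{Reasoning about Knowledge}.
MIT Press, 1995.

\bibitem{HWZ}
I.~Hodkinson, F.~Wolter, and M.~Zakharyaschev.
Decidable fragments of first-order temporal logics.
\emph{Annals of Pure and Applied Logic}, 106:85--134, 2000.

\bibitem{HLMR}
C.-D. Hong, A.~W. Lin, R.~Majumdar, and P.~R\"ummer.
Probabilistic bisimulation for parameterized systems.
In \emph{CAV}, 2019.

\bibitem{HS}
F.~Horn and A.~Sangnier.
Deciding the existence of cut-off in parameterized rendez-vous networks.
arXiv:2007.05789, 2020.

\bibitem{HM13}
X.~Huang and R.~van der Meyden.
Symbolic synthesis of knowledge-based program implementations with synchronous semantics.
In \emph{TARK}, 2013.

\bibitem{KLa}
P.~Kouvaros and A.~Lomuscio.
Automatic verification of parameterised interleaved multi-agent systems.
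In \emph{AAMAS}, 2013.

\bibitem{KLb}
P.~Kouvaros and A.~Lomuscio.
A cutoff technique for the verification of parameterised interpreted systems with parameterised environments.
In \emph{IJCAI}, 2013.

\bibitem{Krob}
D.~Krob.
The equality problem for rational series with multiplicities in the tropical semiring is undecidable.
\emph{International Journal of Algebra and Computation}, 4(3):405--425, 1994.

\bibitem{M96a}
R.~van der Meyden.
Knowledge based programs: on the complexity of perfect recall in finite environments.
In \emph{TARK}, 1996.

\bibitem{M96b}
R.~van der Meyden.
Finite state implementations of knowledge-based programs.
In \emph{FSTTCS}, 1996.

\bibitem{M16}
R.~van der Meyden.
Optimizing epistemic model checking using conditional independence.
arXiv:1610.03935, 2016.

\bibitem{MS99}
R.~van der Meyden and N.~V. Shilov.
Model checking knowledge and time in systems with perfect recall.
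In \emph{FSTTCS}, 1999.

\bibitem{Parikh}
R.~J. Parikh.
On context-free languages.
\emph{Journal of the ACM}, 13(4):570--581, 1966.

\bibitem{SL}
D.~Stan and A.~W. Lin.
Regular model checking approach to knowledge reasoning over parameterized systems.
In \emph{AAMAS}, 2021. arXiv:2102.04361.

\end{thebibliography}

\end{document}
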